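# Approximation Algorithms for Partition Cover with Shared Edges and Arbitrary Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the `Partition-VC` problem, a cheap set of vertices must cover a prescribed number of edges from each of $r$ groups. We let the groups compete for the edges: a covered edge is divided fractionally among the groups containing it, and is worth an arbitrary amount to each of them. We give a deterministic $O(\log r)$-approximation on graphs, and an $O(f+\log r)$-approximation on hypergraphs of rank $f$. Every quota is met in full, and the ratio does not depend on the magnitudes of the input numbers. The order $\log r$ is optimal unless P=NP. If one fraction of an edge may serve two groups at once, the problem becomes as hard as `Label Cover`. Our theorem yields an $O(\log n)$-approximation for choosing supplies in an $n$-node network with gains. It gives the same ratio for deleting vertices of an undirected graph so that its spectral radius meets a given threshold, with no violation of the threshold. It also yields an $O(\log r)$-approximation for unit-cost `Partition-VC` with hard capacities.

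## 1 Introduction

Bera, Gupta, Kumar and Roy [4] introduced the `Partition-VC` problem. The edges of a graph are split into groups $P_1,\dots,P_r$, and one seeks a cheapest vertex set covering at least $k_j$ edges of each $P_j$. They showed that the best achievable ratio is $\Theta(\log r)$, however large the quotas and edge weights are. Their groups may overlap, provided that an edge counts in full toward every group containing it. The groups then never compete, and feasibility is described by $r$ inequalities.

We ask whether the bound survives when a covered edge is a resource that can be spent only once. An instance of the `Generalized Partition Cover` problem (`GPC`) consists of:

- a hypergraph $G=(V,E)$, with parallel and singleton edges allowed, and vertex costs $c_v$;
- groups $P_1,\dots,P_r\subseteq E$ with quotas $k_1,\dots,k_r$;
- a *gain* $\gamma_{ej}$ and a *price* $a_{ej}$ for each $e\in P_j$.

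All numbers are nonnegative rationals written in binary. For $A\subseteq E$, let

$$\operatorname{price}(A)=\min\Big\{\sum_{e,j} a_{ej}z_{ej}\ :\ z\ge 0,\quad \sum_j z_{ej}\le 1\ \ \forall e,\quad \sum_e\gamma_{ej}z_{ej}\ge k_j\ \ \forall j\Big\},$$

where there is a variable $z_{ej}$ for each $e\in A\cap P_j$. The value is $\infty$ if the quotas cannot be met. Let $E(S)$ be the set of edges meeting $S\subseteq V$, and let $E_v=E(\{v\})$. The objective is to minimize $c(S)+\operatorname{price}(E(S))$.

With zero prices this is a pure covering problem. If moreover the groups are disjoint and the gains are 1, it is `Partition-VC`. With unit gains and integer quotas, $z$ can always be taken integral. With general gains the edges must be divisible, since otherwise even feasibility is NP-hard for $r=2$.

Following Inamdar and Varadarajan [12], we measure the hypergraph by a number $\beta\ge1$. We assume a deterministic polynomial time algorithm that turns any fractional vertex cover $y$ of any $H\subseteq E$ into a vertex cover of $H$ of cost at most $\beta\, c(y)$. Threshold rounding gives $\beta=2$ for graphs, and $\beta=f$ when edges have at most $f$ vertices.

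Our main result is a deterministic $O(\beta+\log r)$-approximation for `GPC` (Theorem 3). Throughout, $O(\log r)$ means $O(1+\log r)$. We derive three consequences.

1. In an $n$-node network with arbitrary capacities and gains, a cheapest set of supplies meeting all demands can be approximated within $O(\log n)$ (Corollary 1).
2. For a symmetric nonnegative $n\times n$ matrix and a threshold $\lambda$, a cheapest set of indices whose deletion brings the spectral radius to at most $\lambda$ can be approximated within $O(\log n)$ (Theorem 4). The threshold is not relaxed.
3. `Partition-VC` on multigraphs with unit costs and hard capacities has an $O(\log r)$-approximation (Theorem 5).

**Our Techniques:** Greedy algorithms for submodular cover reduce the unmet demand by a constant factor at cost $O(\mathrm{OPT})$. The difficulty is in reaching zero. For example, take one quota $2^n$, singleton edges of gains $1,2,\dots,2^{n-1}$ on vertices of cost 1, and a singleton edge of gain $2^n$ on a vertex of cost 3. Greedy pays $n+3$. Knapsack cover inequalities fix this when there are only $r$ constraints. In `GPC`, however, there is a constraint for every dual vector $\pi\in\mathbb R^r_{\ge0}$, and we shall see that strengthening each one separately leaves a gap of $\Omega(r)$.

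We instead look for a box $[0,u]$ of dual vectors, whose side $u_j$ sets a scale for group $j$. By concavity, it is enough to handle the $r$ upper faces of the box. We need two properties. The initial violation on each face should be at most $\mathrm{poly}(r)$, and the LP solution should be able to *oversatisfy* each face by a constant margin. Reducing the distance to this margin by a factor $\mathrm{poly}(r)$ then removes the violation completely, at a loss of $O(\log r)$.

The first property favors small boxes and the second favors large ones. Whenever the second fails on a face, we extract a dual vector that certifies the failure, and we double that side. The main lemma shows that these certificates bound the violation throughout the enlarged box. Its proof rests on the fact that interactions between dual vectors are controlled by pairs.

**Related Work:** Knapsack cover inequalities are due to Carr et al. [5], as is the use of a rounding procedure as a separation oracle. Kolliopoulos and Young [14] used these inequalities to obtain a ratio logarithmic in the number of rows for covering integer programs with upper bounds. The result of [4] was extended to $O(\beta+\log r)$ for set systems in [12, 6], and we borrow their split into heavy and light edges. Bajpai et al. [2] treat fixed $r$. The groups do not compete for covered elements in any of these works.

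Problems with competition for capacity have mostly been approached through Wolsey's greedy algorithm [20], whose ratio is logarithmic in the magnitude of integer data. This is the case for covering and non-metric facility location with hard capacities [3, 8], and for source location in general networks [1, 16]. Our inequalities are Wolsey's inequalities applied to many auxiliary functions, and our rounding ends with his greedy rule. The proof that these functions are supermodular is a lattice argument in the style of Topkis [19]. Fleischer [10] established submodularity for generalized flows. For machine activation with indivisible jobs, Khuller, Li and Saha [13] obtain a logarithmic ratio while doubling the makespan.

Saha et al. [17] give $O(\log^2 n)$ and $O(\log n)$ ratios for reducing the spectral radius, allowing it to exceed the threshold by a factor $1+\varepsilon$ for fixed $\varepsilon$. We know of no published polylogarithmic ratio without this relaxation. Unit-cost partial vertex cover with hard capacities, the case $r=1$ of Theorem 5, has constant approximations [7, 18].

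Section 2 contains the lower bounds. Section 3 gives the algorithm and its consequences, and Section 4 lists open questions.

## 2 Hardness of the `GPC` problem

The reduction in [4], combined with the hardness of `Set Cover` [9], rules out a ratio of $o(\log r)$ for `Partition-VC` unless P=NP. The same bound therefore holds for `GPC`. It holds even with unit costs, because in that reduction a chosen element vertex can be replaced by any set containing the element.

We next show that it matters that each fraction of an edge goes to a single group. In `Joint-GPC`, a covered edge is divided among several options, and an option may yield gains to *two* groups.

**Theorem 1.** *Fix $\delta>0$. Unless $\mathrm{NP}\subseteq \mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, `Joint-GPC` has no polynomial time $2^{\log^{1-\delta}r}$-approximation, even with singleton edges and zero prices.*

*Proof.* We reduce from `MinRep`, the minimization form of `Label Cover`. An instance has $n$ labels and polynomially many constraints, each a nonempty list of pairs of labels. We must choose as few labels as possible so that every list has a pair with both labels chosen. Under the stated assumption, there is no $2^{\log^{1-\delta}n}$-approximation for any fixed $\delta>0$ [15].

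Create a vertex of cost 1 for each label and a vertex $v_0$ of cost 0. For each constraint $s$, each pair $o$ in its list, and each label $v\in o$, create a group $(s,o,v)$ with quota 1. Add a singleton edge $\{v\}$ with gain 1 toward this group only. For each constraint $s$, with $q$ pairs say, add one edge $\{v_0\}$ with an option for each pair $o$. That option has gain $q-1$ toward both groups of $o$.

A pair with both labels chosen needs nothing from this edge. Every other pair needs one of the $q-1$ available units. So the quotas of $s$ can be met exactly when some pair of $s$ has both labels chosen. The reduction preserves costs, and $r\le \mathrm{poly}(n)$. ∎

## 3 Approximation Algorithm for the `GPC` problem

We solve a budgeted version. Given $B>0$ and $\varepsilon\in(0,1]$, let

$$\mathrm{OPT}_B=\min\{c(S):\operatorname{price}(E(S))\le B\},$$

which we assume is finite. We seek a cheap set of price at most $(1+\varepsilon)B$. Scale the prices so that $B=1$.

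For $\pi\in\mathbb R^r_{\ge0}$ and $A\subseteq E$, define

$$m_e(\pi)=\max\Big\{0,\ \max_{j:\,e\in P_j}(\gamma_{ej}\pi_j-a_{ej})\Big\},\qquad m_A=\sum_{e\in A}m_e,\qquad h_A(\pi)=k\cdot\pi-m_A(\pi).$$

LP duality gives $\operatorname{price}(A)=\sup_{\pi\ge0}h_A(\pi)$. The function $h_A$ is concave and $h_A(0)=0$, so

$$h_A(t\pi)\ge t\,h_A(\pi)\qquad(0\le t\le1).\tag{1}$$

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Each $m_e$ is nondecreasing and satisfies

$$m_e(p\vee q)=\max\{m_e(p),m_e(q)\}.\tag{2}$$

This identity is what fails for `Joint-GPC`. Define the *interaction* of $p$ and $q$ by

$$I_A(p,q)=\sum_{e\in A}\Big(\min\{m_e(p),m_e(q)\}-m_e(p\wedge q)\Big)\ \ge 0 .$$

**Lemma 1.** *For all $p,p',q\ge0$,*

$$h_A(p\vee q)+h_A(p\wedge q)=h_A(p)+h_A(q)+I_A(p,q),\tag{3}$$

$$I_A(p\vee p',q)\le I_A(p,q)+I_A(p',q).\tag{4}$$

*Proof.* Equation (3) follows from (2) and from $(p\vee q)+(p\wedge q)=p+q$.

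For (4), fix $e$. Put $s=\min\{m_e(p),m_e(q)\}$ and $t=m_e(p\wedge q)$, and define $s',t'$ in the same way from $p'$. By (2) and distributivity, $e$ contributes $\max\{s,s'\}-\max\{t,t'\}$ to the left side. Since $s\ge t$ and $s'\ge t'$, this is at most $(s-t)+(s'-t')$. ∎

A *box* is a set $F=\{\pi:\ell\le\pi\le u\}$ with rational $0\le\ell\le u$. Boxes are closed under $\vee$ and $\wedge$. Let

$$D_F(A)=\max_{\pi\in F}h_A(\pi),\qquad g_F(v\mid A)=D_F(A)-D_F(A\cup E_v).$$

Both can be computed by linear programming, and $D_F$ is nonincreasing in $A$. Our relaxation is

$$\min \sum_v c_vx_v\quad\text{over } x\in[0,1]^V \text{ subject to}\qquad\text{(GPC-LP)}$$

$$\sum_v\min\{D_F(A)-1,\ g_F(v\mid A)\}\,x_v\ \ge\ D_F(A)-1\tag{5}$$

for every box $F$ and every $A\subseteq E$ with $D_F(A)>1$.

**Lemma 2.** *If $\operatorname{price}(E(S))\le1$, then the indicator vector of $S$ satisfies (5).*

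*Proof.* Let $p,p'\in F$ attain $D_F(A)$ and $D_F(A')$. We have

$$m_{A\cup A'}(p\wedge p')+m_{A\cap A'}(p\vee p')\le m_A(p)+m_{A'}(p').$$

Indeed, an edge lying in only one of $A,A'$ is handled by monotonicity, and an edge in both by (2) and monotonicity. Hence $D_F(A\cup A')+D_F(A\cap A')\ge D_F(A)+D_F(A')$.

As $D_F$ is also nonincreasing, $g_F(v\mid A)$ is nonincreasing in $A$. Adding the vertices of $S$ one at a time gives

$$\sum_{v\in S}g_F(v\mid A)\ge D_F(A)-D_F(A\cup E(S))\ge D_F(A)-1 .$$

Truncating each term at the right side preserves this inequality. ∎

For a fixed $x$ and $t>0$, define the *mass*

$$\mu_A(\pi,t)=\sum_v x_v\min\{1,\ m_{E_v\setminus A}(\pi)/t\}.$$

It is nondecreasing in $\pi$ and nonincreasing in $t$. By (2), $\mu_A(p\vee q,t)\le\mu_A(p,t)+\mu_A(q,t)$. For a one-point box $F=\{\pi\}$, constraint (5) is the knapsack cover inequality

$$\mu_A(\pi,\ h_A(\pi)-1)\ge1\qquad\text{whenever } h_A(\pi)>1.\tag{6}$$

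The inequalities (6) alone are too weak. Take an even number $r$ of quotas, all equal to 1, and zero prices. A vertex $v_0$ of cost 0 has a singleton edge with gain $r/2$ toward each group. For each $j$, a vertex $v_j$ of cost 1 has a singleton edge with gain $r$ toward group $j$ only. The optimum is $r/2$.

The point $x_{v_0}=1$, $x_{v_j}=2/r$ costs 2 and satisfies (6). To check this, let $M=\max_j\pi_j$, and let $\Sigma$ be the sum of $\pi_j$ over those $j$ whose edge is not in $A$. Then $h_A(\pi)\le\Sigma\le rM$. If $\Sigma\ge rM/2$, the vertices $v_j$ provide mass at least 1. Otherwise $h_A(\pi)>1$ forces the edge of $v_0$ to lie outside $A$, and $v_0$ provides mass 1.

We now describe the rounding. Fix $x\in[0,1]^V$, write $x(e)=\sum_{v\in e}x_v$, and put

$$H=\{e: x(e)\ge1/12\},\qquad \eta=4r .$$

A vector $p\ge0$ is a *witness* if

$$h_H(p)\ge-\eta\qquad\text{and}\qquad\mu_H(p,\eta)<1/2 .$$

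Choose a positive integer $L$, polynomial in the input length, with the following properties.

- **(L1)** $|V|\cdot m_E(2^{-L}\mathbf 1)\le1$. This makes $2^{-L}\mathbf 1$ a witness.
- **(L2)** If $\operatorname{price}(A)>1+\varepsilon$, then $h_A(\pi)>1+\varepsilon$ for some $\pi\in[0,2^L]^r$.

Property (L2) is possible because $h_A$ is a minimum of affine functions of polynomial encoding length. If its supremum is finite, it is attained at a vertex of $\{(\pi,s):\pi\ge0,\ s\le h_A(\pi)\}$. Otherwise take a vertex of $\{\pi\ge0:h_A(\pi)\ge3\}$. These vertices have polynomial encoding length.

Given a positive vector $u$, let $F_0=[0,u]$, and let $F_j=\{\pi\in F_0:\pi_j=u_j\}$ for $1\le j\le r$. Call group $j$ *active* if $u_j<2^L$. With $y^+=\max\{y,0\}$, define

$$\Psi_0(A)=\tfrac2\varepsilon\,(D_{F_0}(A)-1)^+,\qquad \Psi_j(A)=(D_{F_j}(A)+2)^+,\qquad \Phi=\Psi_0+\sum_{j\text{ active}}\Psi_j .$$

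The algorithm uses two subroutines, given by Lemmas 3 and 4 below. If either finds a violated constraint, the algorithm stops and returns that constraint.

---

**Algorithm 1:** Rounding a point $x$, or separating it from GPC-LP

1. Round $12x$ to a vertex cover $S_H$ of $H$. Set $p^j\leftarrow2^{-L}\mathbf 1$ for $j=1,\dots,r$.
2. Set $u_j\leftarrow 2p^j_j$ for every $j$. Apply Lemma 3 to $p^1,\dots,p^r$.
3. Set $A\leftarrow H$ and $S\leftarrow S_H$.
4. **while** $\Phi(A)>2$ **do**
   - (a) If $x$ violates constraint (5) for $F_0$ and $A$, return that constraint.
   - (b) Apply Lemma 4 to each active $j$. If it gives a witness $p\in F_j$, set $p^j\leftarrow p$ and go to Step 2.
   - (c) Among the vertices with $\Phi(A\cup E_v)<\Phi(A)$, choose one minimizing $c_v/(\Phi(A)-\Phi(A\cup E_v))$. Set $S\leftarrow S\cup\{v\}$ and $A\leftarrow A\cup E_v$.
5. Return $S$.

---

**Analysis of the Rounding Algorithm**

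The first lemma says that a region spanned by witnesses contains no large violation.

**Lemma 3.** *Given witnesses $p^1,\dots,p^r$, in polynomial time we can either find a constraint (5) violated by $x$, or certify that*

$$h_H(\pi)\le6r^2\eta\qquad\text{for all } 0\le\pi\le p^1\vee\dots\vee p^r .$$

*Proof.* We drop the subscript $H$. For every pair $i,j$, including $i=j$, maximize $h$ over the box $[0,p^i\vee p^j]$. If a maximizer $\pi$ has $h(\pi)>2\eta$, then

$$\mu(\pi,h(\pi)-1)\le\mu(\pi,\eta)\le\mu(p^i,\eta)+\mu(p^j,\eta)<1,$$

so (6) is violated. We may therefore assume that $h\le2\eta$ on all these boxes.

Since $h(p^i),h(p^j)\ge-\eta$, equation (3) gives

$$I(p^j,p^i)\le6\eta\qquad\text{and}\qquad h(p^j\wedge p^i)\ge-4\eta .\tag{7}$$

Next, suppose that $0\le q\le p^i$ for some $i$, and let $\sigma\ge0$ be arbitrary. Then $h(\sigma\wedge q)\le2\eta$, so (3) gives

$$h(\sigma\vee q)\ge h(\sigma)+h(q)-2\eta .\tag{8}$$

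Put $s^0=0$ and $s^i=p^1\vee\dots\vee p^i$. By (4) and (7),

$$I(s^{i-1},p^i)\le6(i-1)\eta .$$

The vector $s^{i-1}\wedge p^i$ is the join of the $i-1$ vectors $p^j\wedge p^i$ with $j<i$. Joining them to $0$ one at a time, and using (7) and (8), we obtain

$$h(s^{i-1}\wedge p^i)\ge-6(i-1)\eta .$$

Substituting both bounds into (3) yields

$$h(s^i)=h(s^{i-1})+h(p^i)-h(s^{i-1}\wedge p^i)+I(s^{i-1},p^i)\le h(s^{i-1})+2\eta+12(i-1)\eta .$$

Hence $h(s^r)\le2r\eta+6r(r-1)\eta$.

Finally, let $0\le\pi\le s^r$. Joining $p^1,\dots,p^r$ to $\pi$ in turn produces $s^r$. By (8), each step lowers $h$ by at most $3\eta$. So $h(\pi)\le h(s^r)+3r\eta\le6r^2\eta$. ∎

The second lemma says that if $x$ makes slow progress on a face and no violated constraint appears, then that face contains a witness.

**Lemma 4.** *Let $A\supseteq H$ and $1\le j\le r$. Unless*

$$\sum_vx_v\big(\Psi_j(A)-\Psi_j(A\cup E_v)\big)\ \ge\ \Psi_j(A)/4,\tag{9}$$

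*we can find in polynomial time either a constraint (5) violated by $x$ or a witness in $F_j$.*

*Proof.* Write $D=D_{F_j}(A)$, $\Psi=\Psi_j(A)$ and $g_v=g_{F_j}(v\mid A)$. The left side of (9) equals $\sum_vx_v\min\{\Psi,g_v\}$. Suppose that (9) fails. Then $\Psi>0$, so $\Psi=D+2$.

If $D\ge2$, then $\Psi/4\le D-1\le\Psi$. In this case constraint (5) for $F_j$ and $A$ is violated.

Now let $-2<D<2$, so that $\Psi<4\le\eta$. Consider the nonempty polytope

$$\mathcal N=\{\pi\in F_j:h_A(\pi)\ge-2\}.$$

For each $i$, compute a point $q^i\in\mathcal N$ with the smallest $i$-th coordinate, and let $p=q^1\wedge\dots\wedge q^r$. Then $p\in F_j$, and $p\le\pi$ for all $\pi\in\mathcal N$. For any $\sigma\in F_j$, equation (3) gives

$$h_A(\sigma\wedge q^i)\ge h_A(\sigma)+h_A(q^i)-D\ge h_A(\sigma)-4 .$$

Starting from $\sigma=q^1$, we get $h_A(p)\ge-2-4(r-1)\ge-\eta$.

Fix a vertex $v$. For $\pi\in\mathcal N$ we have $h_{A\cup E_v}(\pi)\le D-m_{E_v\setminus A}(p)$, because $\pi\ge p$. For $\pi\in F_j\setminus\mathcal N$ we have $h_{A\cup E_v}(\pi)<-2=D-\Psi$. Therefore

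$$g_v\ge\min\{\Psi,\ m_{E_v\setminus A}(p)\}.$$

The left side of (9) is thus at least $\Psi\,\mu_A(p,\Psi)\ge\Psi\,\mu_A(p,\eta)$. Since (9) fails, $\mu_A(p,\eta)<1/4$.

It remains to pass from $A$ to $H$. Let $t=\max\{\eta,\ h_H(p)-1\}$. Then

$$m_{A\setminus H}(p)=h_H(p)-h_A(p)\le t+1+\eta\le3t .$$

Every edge outside $H$ has $x(e)<1/12$, so

$$\mu_H(p,t)\le\mu_A(p,t)+\frac1t\sum_{e\in A\setminus H}x(e)\,m_e(p)<\frac14+\frac3{12}=\frac12 .$$

If $t=h_H(p)-1$, then (6) is violated for $H$ and $p$. Otherwise $t=\eta$. Since $h_H(p)\ge h_A(p)\ge-\eta$, the vector $p$ is then a witness. ∎

Put $\rho=12\beta+22+16\ln r+4\ln(1/\varepsilon)$.

**Theorem 2.** *Algorithm 1 runs in polynomial time. It returns either a constraint (5) violated by $x$, or a set $S$ with $c(S)\le\rho\,c(x)$ and $\operatorname{price}(E(S))\le1+\varepsilon$.*

*Proof. Running time.* The vectors $p^j$ are always witnesses. A new witness in $F_j$ has $j$-th coordinate $u_j$, so each return to Step 2 doubles $u_j$ for an active $j$. There are therefore at most $2Lr$ such returns. Whenever Step 4(c) is reached, Steps 4(a) and 4(b) guarantee

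$$\sum_vx_v\big(\Phi(A)-\Phi(A\cup E_v)\big)\ge\Phi(A)/4 .\tag{10}$$

So some vertex decreases $\Phi$. Between two returns, no vertex is chosen twice in Step 4(c).

*Cost.* Step 3 discards earlier greedy choices, so only the last run of the loop matters. If $\pi\in F_0$, then $\pi/2\le p^1\vee\dots\vee p^r$. By (1) and Lemma 3,

$$h_H(\pi)\le2h_H(\pi/2)\le12r^2\eta=48r^3 .$$

Consequently $\Phi(H)\le96r^3/\varepsilon+r(48r^3+2)\le146r^4/\varepsilon$.

By (10) and averaging, a greedy step that lowers the potential from $\Phi$ to $\Phi'$ costs at most $4c(x)(\Phi-\Phi')/\Phi$. The last step thus costs at most $4c(x)$. Every earlier step has $\Phi'>2$ and costs at most $4c(x)\ln(\Phi/\Phi')$. Adding $c(S_H)\le12\beta c(x)$, we get

$$c(S)\le\big(12\beta+4+4\ln(73r^4/\varepsilon)\big)c(x)\le\rho\,c(x).$$

*Price.* At the end $\Phi(A)\le2$. Hence $D_{F_0}(A)\le1+\varepsilon$, and $D_{F_j}(A)\le0$ for all active $j$.

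Suppose that $\operatorname{price}(A)>1+\varepsilon$, and take $\pi$ as in (L2). Then $\pi\notin F_0$. Choose $j$ maximizing $\pi_j/u_j$. We have $u_j<\pi_j\le2^L$, so $j$ is active. The vector $(u_j/\pi_j)\pi$ lies in $F_j$, and $h_A$ is positive there by (1). This contradicts $D_{F_j}(A)\le0$. Since $A\subseteq E(S)$, the price bound follows. ∎

**Solving the LP Relaxation.** We use the following form of the ellipsoid method [11]. Suppose a polytope is defined by inequalities of bounded encoding length and is given by a separation oracle. Then one can test it for emptiness, and find an optimal vertex for a rational linear objective, in time polynomial in the dimension and the encoding lengths.

The constraints returned by Algorithm 1 have polynomial encoding length, with a bound independent of $x$. Indeed, each $u_j$ is a power of two between $2^{-L}$ and $2^L$. The LPs that produce the vectors $q^i$ involve only $u$ and the input numbers, and the LPs in Lemma 3 involve only the witnesses and the input numbers.

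Scale the costs to integers. For an integer $\Delta$, consider the polytope of points $x\in[0,1]^V$ that satisfy $c(x)\le\Delta$ and all constraints (5) within this encoding bound. Run the ellipsoid method on it. At each query, check the bounds on $x$ and on its cost, and then call Algorithm 1. Stop as soon as a set is returned.

If $\Delta\ge\mathrm{OPT}_B$, the polytope is nonempty by Lemma 2, so some call must return a set. Binary search therefore finds a successful $\Delta\le\mathrm{OPT}_B$.

**Theorem 3.** *Given a `GPC` instance, $B>0$ with $\mathrm{OPT}_B<\infty$, and $\varepsilon\in(0,1]$, a deterministic polynomial time algorithm finds a set $S$ with*

$$\operatorname{price}(E(S))\le(1+\varepsilon)B,\qquad c(S)\le\big(12\beta+22+16\ln r+4\ln\tfrac1\varepsilon\big)\mathrm{OPT}_B .$$

*In particular, `GPC` has a deterministic $O(\beta+\log r)$-approximation.*

*Proof.* We have proved the first statement. For the second, the case of optimum zero is detected by taking all vertices of cost zero. Otherwise the optimum $\mathrm{OPT}$ is a positive rational of polynomial encoding length. Trying polynomially many powers of two, we meet a value $B$ with $\mathrm{OPT}\le B<2\,\mathrm{OPT}$. For this value $\mathrm{OPT}_B\le\mathrm{OPT}$, and with $\varepsilon=1$ the objective is at most $(\rho+4)\mathrm{OPT}$. ∎

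When all prices are zero, $\operatorname{price}(A)$ is $0$ or $\infty$. Taking $B=\varepsilon=1$ then gives the ratio $12\beta+22+16\ln r$, which also bounds the integrality gap of GPC-LP.

### 3.1 Extensions

All the `GPC` instances built below have only singleton edges, so $\beta=1$. A *free edge* is a singleton edge on a special vertex of cost zero, which we always choose.

**Networks with gains:** Consider a directed network with node demands $d_j\ge0$. An arc $(i,j)$ with $i\ne j$ has a capacity $w$, a gain $\gamma$ and a unit price $a$, all nonnegative. Sending $\varphi\in[0,w]$ along it removes $\varphi$ from $i$, delivers $\gamma\varphi$ to $j$, and costs $a\varphi$. There is also a list of sources, each with a cost. A purchased source provides one or more supplies, each of which may be split over its own given set of nodes. At every node, supply plus deliveries minus outflow must be at least the demand.

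**Corollary 1.** *In a network with $n$ nodes, the cost of the sources plus the cost of the flow can be minimized within a factor $O(\log n)$, regardless of the number of sources and arcs.*

*Proof.* Make a group for each node $j$, with quota $d_j$ plus the total capacity leaving $j$. A supply of size $w$ becomes a singleton edge on its source, with gain $w$ toward each permitted node. An arc $(i,j)$ becomes a free edge $e$. It has gain $w$ and price 0 toward $i$, and gain $\gamma w$ and price $aw$ toward $j$. We may assume $z_{ei}=1-z_{ej}$. Under the substitution $\varphi=wz_{ej}$, the quotas become the node conditions. Apply Theorem 3. ∎

Theorem 3 also applies directly to the activation of unrelated machines for $r$ divisible jobs. A machine with load limit $T$ is an edge with gain $T/p_j$ toward a job that takes time $p_j>0$ on it, and all quotas are 1. The ratio is $O(\log r)$, and no load limit is exceeded.

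**Reducing the spectral radius:** The ratio in Theorem 3 does not depend on $|E|$, so we can afford exponentially many edges if they are described succinctly. Algorithm 1 never separates parallel edges, because $H$ and the sets $E_v$ are unions of parallel classes. It uses a class $C$ only through the function $m_C$.

Suppose that each $m_C$ is a maximum of affine functions of polynomial encoding length, and that a maximizing function can be found in polynomial time at any rational $\pi$. Every LP in Algorithm 1 can be written in at most $r+1$ variables, and can then be solved by the ellipsoid method. The choice of $L$ is justified as before, since (L2) is needed only for unions of classes. So the algorithm still finds $S$ in polynomial time.

For a matrix $M$, let $M[R]$ be the principal submatrix on the index set $R$. The empty matrix has spectral radius zero.

**Theorem 4.** *Let $M$ be a symmetric nonnegative rational $n\times n$ matrix, let the indices have nonnegative costs, and let $\lambda\ge0$ be rational. There is a deterministic polynomial time $O(\log n)$-approximation for finding a cheapest set $S$ with $\lambda_{\max}(M[[n]\setminus S])\le\lambda$.*

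*Proof.* Scale so that $M$ and $\lambda$ are integral. Let $W$ be the largest row sum of $M$, and put $\delta=(W+\lambda+2)^{-n}$. The eigenvalues of $M[R]-\lambda I$ have absolute value at most $W+\lambda$. The product of the nonzero ones is a nonzero integer, since up to sign it is a coefficient of the characteristic polynomial. So every nonzero eigenvalue has absolute value greater than $\delta$, and

$$\lambda_{\max}(M[R])\le\lambda+\delta\quad\Longrightarrow\quad\lambda_{\max}(M[R])\le\lambda .\tag{11}$$

Let $N=\max\{2,W/\delta\}$. Let $t_0<\dots<t_K$ list the numbers $1/N,2/N,\dots,1$ and their reciprocals. For $p,q\ge0$, define

$$\phi(p,q)=\min_\ell\,(t_\ell\, p+q/t_\ell).$$

We claim that

$$2\sqrt{pq}\le\phi(p,q)\le2\sqrt{pq}+(p+q)/N .\tag{12}$$

The lower bound is the AM–GM inequality. For the upper bound, we may assume that $q\le p$ and $p>0$. It then suffices to choose $t_\ell$ between $\sqrt{q/p}$ and $\sqrt{q/p}+1/N$.

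We build an instance with zero prices, and with a vertex and a group for each index $i$. The quota of group $i$ is $k_i=M_{ii}+N\sum_{j\ne i}M_{ij}$. Vertex $i$ has an edge with gain $k_i$ toward group $i$. There is also a free edge with gain $\lambda+\delta$ toward group $i$. Finally, for each $i<j$ and $1\le\ell\le K$, there is a free edge with gains

$$M_{ij}(t_\ell-t_{\ell-1})\ \text{ toward } i,\qquad M_{ij}(1/t_{\ell-1}-1/t_\ell)\ \text{ toward } j .$$

When $M_{ij}>0$, the ratio of the second gain to the first is $1/(t_{\ell-1}t_\ell)$, which decreases in $\ell$. At any $\pi$, the maximum in $m_e$ is therefore attained by $j$ on a prefix of these edges and by $i$ on the rest. The sums telescope, and $t_K=1/t_0=N$. So these $K$ edges have total value

$$M_{ij}\max_\ell\big((N-t_\ell)\pi_i+(N-1/t_\ell)\pi_j\big)=M_{ij}\big(N(\pi_i+\pi_j)-\phi(\pi_i,\pi_j)\big).$$

A best $\ell$ can be found by binary search, and $\log N$ is polynomial. Hence the succinct form of Theorem 3 applies.

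Let $A$ consist of the free edges and the edges of a set $S\subseteq[n]$. Then

$$h_A(\pi)=\sum_iM_{ii}\pi_i+\sum_{i<j}M_{ij}\,\phi(\pi_i,\pi_j)-(\lambda+\delta)\sum_i\pi_i-\sum_{i\in S}k_i\pi_i .$$

The set $S$ is feasible exactly when $h_A\le0$ everywhere. For $i\in S$, the edge of $i$ cancels its quota, so $h_A$ is nonincreasing in $\pi_i$. It thus suffices to consider vectors $\pi$ supported on $R=[n]\setminus S$. For such a vector put $y_i=\sqrt{\pi_i}$. By (12) and $W/N\le\delta$,

$$y^{\mathsf T}My-(\lambda+\delta)\|y\|^2\ \le\ h_A(\pi)\ \le\ y^{\mathsf T}My-\lambda\|y\|^2 .$$

If $\lambda_{\max}(M[R])\le\lambda$, the upper bound shows that $S$ is feasible. Conversely, suppose that $S$ is feasible. The Rayleigh quotient of a nonnegative matrix is maximized at a nonnegative vector, so the lower bound gives $\lambda_{\max}(M[R])\le\lambda+\delta$. Now (11) applies. The two problems thus have the same feasible sets, and $r=n$. ∎

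The same ratio holds for choosing a cheapest set of grounded vertices so that the remaining submatrix of a graph Laplacian $\mathcal L$ has smallest eigenvalue at least a given value. To see this, apply Theorem 4 to $dI-\mathcal L$ for a sufficiently large $d$.

**The `Capacitated Partition-VC` problem:** We are given a multigraph, a partition $P_1,\dots,P_r$ of its edges, integer quotas $k_i$, and integer capacities $b_v$. We choose a vertex set $S$ and assign at least $k_i$ edges of each $P_i$ to chosen endpoints. Each vertex can be chosen only once and receives at most $b_v$ edges. We minimize $|S|$. With general costs the problem is as hard as `Set Cover` already for $r=1$ [8], which is why we restrict to unit costs.

For a fixed $S$, the assignment is a flow problem with integer data. A fractional assignment therefore implies an integral one. We first treat instances with a large optimum, adapting the extreme point argument of [7].

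**Lemma 5.** *A solution of size at most $4\,\mathrm{OPT}+r$ can be found in polynomial time.*

*Proof.* Minimize $\sum_vx_v$ over $x\in[0,1]^V$ and $z\ge0$, subject to

$$z_{ev}\le x_v,\qquad\sum_{e\ni v}z_{ev}\le b_vx_v,\qquad\sum_{v\in e}z_{ev}\le1,\qquad\sum_{e\in P_i}\sum_{v\in e}z_{ev}\ge k_i .$$

Let $U=\{v:x_v\ge1/2\}$. For $y\in[0,1/2]^{V\setminus U}$, define an assignment $z'$ as follows.

- For $v\notin U$, put $z'_{ev}=z_{ev}y_v/x_v$, or $0$ if $x_v=0$.
- For $e=\{w,v\}$ with $w\in U$ and $v\notin U$, put $z'_{ew}=z_{ew}(1-z'_{ev})/(1-z_{ev})$.
- On edges inside $U$, put $z'=z$.

For every such $y$, each edge is assigned to a total extent of at most 1, and each $v\notin U$ has load at most $b_vy_v$. The capacities of $U$ and the quotas impose $|U|+r$ linear constraints on $y$. They hold at $y=x|_{V\setminus U}$.

Take an extreme point minimizing $\sum_vy_v$ under these constraints. At most $|U|+r$ of its coordinates lie strictly between $0$ and $1/2$, and at most $2x(V\setminus U)$ equal $1/2$. So $U\cup\operatorname{supp}(y)$ is feasible and has size at most $2|U|+r+2x(V\setminus U)\le4x(V)+r$. ∎

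**Theorem 5.** *Unit-cost `Capacitated Partition-VC` on multigraphs has a deterministic $O(\log r)$-approximation.*

*Proof.* By Lemma 5 it suffices to handle the case $\kappa=\mathrm{OPT}\le r$. We try every value of $\kappa$ and keep the best solution found. Assume without loss of generality that $b_v\le|E|$ for all $v$.

*A small network.* For $U\subseteq V$, group the edges into classes

$$J=\{e\in P_i:e\cap U=X\},\qquad 1\le i\le r,\quad X\subseteq U,\quad|X|\le2 .$$

The network $\mathcal G(U)$ has a node for each vertex of $U$, each nonempty class, and each group. Group $i$ has demand $k_i$. A class $J$ defined by $(i,X)$ has an arc to $i$ and an arc from each $w\in X$, all of capacity $|J|$. All arcs have gain 1 and price 0. There are $O(r(|U|+1)^2)$ nodes.

Each vertex of $V$ is a source of cost 1. A vertex $w\in U$ supplies $b_w$ at its own node. A vertex with capacity zero supplies nothing.

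Consider $v\notin U$ with $b_v\ge1$, and let $n_{vJ}$ be the number of edges of $J$ at $v$. Choose a prime $q$ of polynomial size that is at least $|E|$, and label the classes by distinct residues modulo $q$. Put

$$\theta_J=\big\lceil q\min\{1,n_{vJ}/b_v\}\big\rceil\big/q ,\qquad\text{so that}\qquad\min\{1,n_{vJ}/b_v\}\le\theta_J\le2n_{vJ}/b_v .$$

For each $(s,t)\in\mathbb Z_q^2$, give $v$ a supply of size $2b_v/q^2$. It may be split over the classes $J$ with $(sJ+t\bmod q)<q\theta_J$. In total, $v$ can supply at most $2b_v$, and it can supply at most $2b_v\theta_J\le4n_{vJ}$ to class $J$.

For uniformly random $(s,t)$, the events that the classes are permitted are pairwise independent. Fix a set $T$ of classes. Let $Y$ count the permitted classes in $T$, and let $\theta=\sum_{J\in T}\theta_J$. Then $\mathbb E Y=\theta$ and $\mathbb EY^2\le\theta+\theta^2$. By Cauchy–Schwarz,

$$\Pr[Y>0]\ge\frac{\theta}{1+\theta}\ge\frac{\min\{1,\theta\}}2 .$$

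The supplies of $v$ that can reach $T$ thus total at least $\min\{b_v,\sum_{J\in T}n_{vJ}\}$. By max-flow min-cut, $v$ can supply any vector $(y_J)$ with $0\le y_J\le n_{vJ}$ and $\sum_Jy_J\le b_v$. This proves the first of two properties.

**(a)** Every solution of the capacitated instance is feasible in $\mathcal G(U)$.

**(b)** If $S_1,\dots,S_8$ are feasible in $\mathcal G(U)$ and pairwise disjoint outside $U$, then their union solves the capacitated instance.

To prove (b), average the eight flows. Reduce the inflow of each class until it equals the outflow, which is at most $|J|$. A vertex $v\notin U$ lies in at most one $S_\ell$. It therefore supplies at most $b_v$ in total and at most $n_{vJ}/2$ to class $J$.

Spread this supply evenly over the edges of $J$ at $v$. Each edge receives at most $1/2$ from each endpoint outside $U$. The flow from $U$ into $J$ fits in the remaining room, because every $w\in X$ is incident to every edge of $J$. This is a fractional assignment that meets all quotas and capacities, which proves (b).

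*The algorithm.* We shall keep $|U|\le7\alpha\kappa^2$, where $\alpha$ is a parameter. The network then has $O(\alpha^2r^5)$ nodes. We can thus fix $\alpha=O(\log r)$ so that Corollary 1 has ratio at most $\alpha$ on all these networks.

Start with $U=\emptyset$. For $\ell=1,\dots,8$, delete from $\mathcal G(U)$ the sources in $(S_1\cup\dots\cup S_{\ell-1})\setminus U$, and compute $S_\ell$ by Corollary 1. The call *fails* if it does not return a feasible set of size at most $\alpha\kappa$.

If no call fails, (b) gives a solution of size at most $8\alpha\kappa$. At the first failure, add $S_1\cup\dots\cup S_{\ell-1}$ to $U$ and start again.

Fix an optimal solution $S^\star$. By (a), a call can fail only if some vertex of $S^\star$ was deleted. Each failure therefore adds a new vertex of $S^\star$ to $U$, while adding at most $7\alpha\kappa$ vertices in all. So there are at most $\kappa$ failures, and the bound on $|U|$ holds throughout. A guess of $\kappa$ that produces more failures is abandoned. ∎

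By Section 2, with each capacity equal to the degree, this ratio is optimal up to a constant unless P=NP.

## 4 Conclusion

The $O(\log r)$ bound for `Partition-VC` continues to hold when the groups compete for divisible edges at arbitrary exchange rates. Theorem 1 shows that, under a standard assumption, it fails once a single use of an edge can benefit two groups.

Several questions remain. Theorem 3 meets the quotas in full but exceeds a price budget by a factor $1+\varepsilon$. Can that budget be met exactly with ratio $O(\beta+\log r)$? We have not determined the best constant in front of $\ln r$, and our algorithm relies on the ellipsoid method. Finally, Theorem 4 uses symmetry. An extension to all nonnegative matrices would give an $O(\log n)$-approximation for `Directed Feedback Vertex Set`, which is the case $\lambda=0$.
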